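\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sn}{\mathbb S^n}
\renewcommand{\H}{\mathcal H}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\bP}{\overline\Pi}

\title[Partial inverse splitting on random subspaces]{Dimension-free linear
convergence of partial inverse splitting on random subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

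\begin{document}

\begin{abstract}
We study monotone inclusions in $\R^N$ involving a maximally monotone
operator, a monotone Lipschitzian operator, a cocoercive operator, and the
normal cone to a uniformly distributed random subspace whose dimension and
codimension are proportional to $N$. Outside an event of exponentially small
probability, an error bound with a constant independent of $N$ holds whenever
the primal-dual solution of minimal norm is regular. Regularity means that its
primal and dual parts have comparable norms and that, in a ball around it, the
Jacobian of the resolvent satisfies one inequality on a trace and one on a
plane. It requires no strong monotonicity, smoothness, or convex potential.
The forward-partial inverse-half-forward algorithm then converges linearly, at
a rate that does not depend on the dimension. As an application, we consider
semidefinite programs with a proportional number of Gaussian constraints and
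with well-conditioned strictly feasible primal and dual points fixed in
advance. With high probability, Spingarn's method solves them to relative
accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, whatever their
size. For linear programs drawn in the same way, we prove that no
dimension-free error bound holds.

\bigskip
\noindent\textbf{Keywords.} {\it Splitting algorithms, partial inverse, error
bounds, random subspaces, semidefinite programming.}
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the speed of splitting algorithms on the following problem.

\begin{pro}\label{prob:main}
Let $\H=\R^N$, let $A\colon\H\to2^\H$ be maximally monotone, let
$B\colon\H\to\H$ be monotone and $L$-Lipschitzian, and let $C\colon\H\to\H$ be
$\beta$-cocoercive. Once these operators are fixed, draw $V$ from the uniform
distribution on the $d$-dimensional subspaces of $\H$. The problem is to
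\begin{equation}\label{e:main}
\text{find}\quad x\in\H\quad\text{such that}\quad 0\in Ax+Bx+Cx+N_Vx .
\end{equation}
\end{pro}

Such a subspace arises when one imposes $N-d$ independent Gaussian linear
constraints. For an arbitrary subspace, Brice\~no-Arias, Chen, Rold\'an, and
Tang \cite{BCRT} solve \eqref{e:main} by the forward-partial
inverse-half-forward algorithm (FPIHF), which extends Spingarn's method of
partial inverses \cite{Spingarn} and the methods in \cite{BA1,BA2,BAD}. They
prove convergence and give no rate. In their experiments the subspace is built
from a random matrix, and the iteration counts change little when the dimension
is multiplied by four. This leads us to ask when a random subspace is enough to
make the rate linear and independent of the dimension.

Explicit linear rates for the method of partial inverses are known when the
operator is strongly monotone and Lipschitzian \cite{MOT,CLA}. These hypotheses
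exclude every additional constraint. Beyond them, linear convergence is deduced
from an error bound whose constant depends on the instance; see, e.g.,
\cite{MR}. For semidefinite programs, local linear convergence holds under
strict complementarity \cite{KJY,DLY}. That property is generic \cite{AHO},
and the rank of the solution of a random program is studied in \cite{AB}, but
these results do not bound the rate uniformly in the size of the program.

Dimension-free estimates for random data come mostly from regression. Gradient
methods converge geometrically up to the statistical precision under restricted
strong convexity \cite{ANW}, and the Lasso with Gaussian design is locally
strongly convex \cite{CMW}. Vector approximate message passing \cite{RSF}, a
Peaceman--Rachford iteration with adaptive step-sizes, is analyzed in
\cite{GAK} for separable convex penalties as $N\to\infty$. All these works rely
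on a smooth loss and on the structure of a convex penalty.

We give an answer for general monotone operators. Let $\Pi$ be the Jacobian of
the resolvent of $\gamma(A+B+C)$. Strong monotonicity together with Lipschitz
continuity amounts to
\begin{equation}\label{e:classical}
\scal{\Pi w}{w-\Pi w}\ge\tau\|w\|^2\quad\text{for every }w\in\H,
\end{equation}
for some $\tau>0$. Suppose that $d$ and $N-d$ are proportional to $N$.
Theorem~\ref{teo:main} shows that it is then enough to have
\eqref{e:classical} \emph{on average over $w$} near the solution, provided that
the primal and dual solutions have comparable norms and the plane they span is
not degenerate. With probability exponentially close to one, these conditions
imply an error bound with a dimension-free constant, valid arbitrarily close to
the solution. A linear rate for FPIHF follows (Corollary~\ref{cor:rate}).

The curvature of the positive semidefinite cone supplies the averaged
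inequality. We deduce that random semidefinite programs, with proportionally
many constraints and well-conditioned strictly feasible points, are solved in
$O(\log(1/\varepsilon))$ iterations regardless of their size. We know of no
earlier bound of this kind. The orthant has no curvature, and we show that the
error bound constant of the analogous linear programs tends to zero.

The proof uses a Kac--Rice formula \cite{AW}, a tool applied to smooth
empirical risks in \cite{AMS}, and a small ball argument of the type used for
least singular values \cite{RV}. The trace identity that appears in
Proposition~\ref{p:moment} is the analogue of the fixed point equation for the
step-size in \cite{RSF,GAK}. To pass from the linearized problem to the
nonlinear one, we rotate $V$ and combine the maximal ergodic theorem with
monotonicity.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:main} contains the
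error bound and the rate for FPIHF. In Section~\ref{sec:app} we treat operators
that are strongly monotone in part of the variables, semidefinite programs, and
linear programs.

\section{Notations and Preliminaries}\label{sec:not}

We refer to \cite{BC} for monotone operator theory. The projection onto $V$ is
$P_V$, and $R_V=2P_V-\id$. Let $M$ be maximally monotone, let $J=(\id+M)^{-1}$,
and let $T=2J-\id$, which is nonexpansive. To a point $z\in\H$ we associate
\[
x=Jz\quad\text{and}\quad y=z-Jz\in Mx ,
\]
and decorations such as $z'$ or $z^*$ carry over to $x$ and $y$. We call $z$ a
\emph{primal-dual solution} if $P_Vz=Jz$, that is, if $x\in V$ and
$y\in V^\bot$. These points are the fixed points of $R_VT$, so they form a
closed convex set. The residual is $P_Vz-Jz=P_Vy-P_{V^\bot}x$, and
\begin{equation}\label{e:firm}
R_V(P_V-J)=\tfrac12(\id-R_VT)\quad\text{is firmly nonexpansive.}
\end{equation}

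The resolvent is differentiable almost everywhere. We write $\Pi=J'(z)$,
$\bP=\id-\Pi$, and $H_t=\Pi+t\bP$ for $t>0$. The matrices $\Pi$ and $\bP$ are
firmly nonexpansive, and \eqref{e:firm} also holds with $\Pi$ in place of $J$.
The singular values of $H_t$ lie between $\min\{1,t\}$ and $\max\{1,t\}$. The
matrices $\Pi H_t^{-1}$ and $t\bP H_t^{-1}$ are firmly nonexpansive and add up
to $\id$. Recall that a monotone matrix has a nonnegative determinant.

Let $W$ be a uniformly distributed $k$-dimensional subspace of an
$n$-dimensional Euclidean space, with $0<k<n$, and let $a\ne0$. Then
$p=\|P_Wa\|^2/\|a\|^2$ has the beta law with parameters $(k/2,(n-k)/2)$, and
the law of $P_Wa$ is invariant under the isometries fixing $a$. Hence, with
respect to the uniform probability on the sphere with diameter $[0,a]$, the
vector $P_Wa$ has density
\begin{equation}\label{e:h}
h_{n,k}(p)=\frac{\mathrm B(\frac{n-1}2,\frac{n-1}2)}
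{\mathrm B(\frac k2,\frac{n-k}2)}\,p^{-(n-k-1)/2}(1-p)^{-(k-1)/2}.
\end{equation}
We also use the following classical results.

\begin{prop}\label{p:pre}\
\begin{enumerate}
\item[(i)] \cite{Wiener} If $(\Phi_\theta)_{\theta\in\R}$ is a measurable flow
preserving a probability measure and $f\ge0$, then
$\PP\big(\sup_{\theta>0}\theta^{-1}\int_0^\theta f\circ\Phi_\sigma\,d\sigma>1\big)\le\E f$.
\item[(ii)] \cite{DS} If $m\le N$, the $m$ singular values of an $m\times N$
standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$ with probability
at least $1-2e^{-t^2/2}$.
\item[(iii)] \cite{Gordon} Let $\mathcal S$ be a closed subset of the unit
sphere with $\E\sup_{s\in\mathcal S}\scal gs\le\sqrt m/2$, where $g$ is
standard Gaussian. A uniformly distributed subspace of codimension $m$ misses
$\mathcal S$ with probability at least $1-K_0e^{-c_0m}$, where $K_0$ and $c_0$
are positive absolute constants.
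\item[(iv)] \cite{Browder} If $S\colon\H\to\H$ is nonexpansive and has a fixed
point, the fixed point of $(1-\epsilon)S$ converges, as $\epsilon\downarrow0$,
to the fixed point of $S$ of minimal norm.
\end{enumerate}
\end{prop}

Throughout, $\tau\in\left]0,1/4\right]$ and
\begin{equation}\label{e:dim}
\tau N\le d\le(1-\tau)N .
\end{equation}
The letters $c$ and $K$ denote positive constants that depend only on $\tau$
and may change from line to line. In the proofs we assume that $N\ge K$. For
smaller $N$, a probability bound of the form $1-Ke^{-cN}$ is void.

\section{Main result}\label{sec:main}

We recall the explicit form of FPIHF \cite{BCRT}.

\begin{algo}\label{algo}
In the context of Problem~\ref{prob:main}, let $(x_0,y_0)\in V\times V^\bot$
and let $\gamma>0$ satisfy $\vartheta:=1-\gamma^2L^2-\gamma/(2\beta)>0$. For
$k=0,1,\ldots$, set
\[
\left\lfloor
\begin{aligned}
&p_k=J_{\gamma A}\big(x_k+\gamma y_k-\gamma P_V(B+C)x_k\big)\\
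&x_{k+1}=P_Vp_k+\gamma P_V(Bx_k-BP_Vp_k)\\
&y_{k+1}=y_k-\gamma^{-1}P_{V^\bot}p_k .
\end{aligned}\right.
\]
\end{algo}

The condition $\vartheta>0$ is the step-size condition of \cite{BCRT}. When
$B=C=0$ we take $\vartheta=1$, and Algorithm~\ref{algo} is Spingarn's method.
The following notion involves only $M$ and a point.

\begin{defi}\label{d:reg}
A point $z^*\ne0$ such that $\scal{x^*}{y^*}=0$ is \emph{$\tau$-regular} if
\begin{equation}\label{e:R0}
\min\{\|x^*\|,\|y^*\|\}\ge\tau\|z^*\|
\end{equation}
and, for almost every $z$ with $\|z-z^*\|\le\tau\|z^*\|$, the matrix
$\Pi=J'(z)$ satisfies
\begin{gather}
\tr(\Pi^\top\bP)\ge\tau N,\label{e:R1}\\
(\forall(a,b)\in\R^2)\qquad
\|\Pi(ax^*+by^*)-ax^*\|\ge\tau\|ax^*+by^*\|.\label{e:R2}
\end{gather}
\end{defi}

Inequality \eqref{e:R1} is the average of \eqref{e:classical} over the unit
sphere. Inequality \eqref{e:R2} says that rescaling $x^*$ and $y^*$ is not a
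motion tangent to the graph of $M$.

\begin{teo}\label{teo:main}
Let $M\colon\R^N\to2^{\R^N}$ be maximally monotone and let $V$ be uniformly
distributed, with dimension satisfying \eqref{e:dim}. With probability at least
$1-Ke^{-cN}$ the following holds. If primal-dual solutions exist and the one of
minimal norm, $z^*$, is $\tau$-regular, then
\begin{equation}\label{e:EB}
(\forall z\in\R^N)\qquad\|P_Vz-Jz\|\ge c\min\{\|z-z^*\|,\|z^*\|\}.
\end{equation}
In particular, $z^*$ is then the only primal-dual solution.
\end{teo}

We first treat the \emph{smooth case}, in which $J$ is $C^\infty$ and $T$ is a
strict contraction. No constant will depend on the contraction factor or on
higher derivatives. In this case there is exactly one primal-dual solution
$z(V)$. The matrix
\[
D=P_V-J'(z(V))
\]
is invertible, $\|D\|\le1$, and $z(V)$ depends smoothly on $V$. Set
\[
\psi(z)=\scal xy=\tfrac14(\|z\|^2-\|Tz\|^2)\quad\text{and}\quad
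\Sigma=\{z\ne0\mid\psi(z)=0\}.
\]
Every nonzero solution lies in $\Sigma$. On $\Sigma$ we have
$2\scal{\nabla\psi(z)}z=\|z\|^2-\scal{Tz}{T'(z)z}>0$. Thus $\Sigma$ is a smooth
hypersurface, which we equip with the measure $d\nu=dS/\|\nabla\psi\|$, where
$dS$ is the surface measure.

Let $\Sigma_\tau$ be the set of points $z^*\in\Sigma$ that satisfy
\eqref{e:R0}, and at which the single matrix $\Pi=J'(z^*)$ satisfies
\eqref{e:R1} and \eqref{e:R2}. For $z\in\Sigma_\tau$, set $p=\|x\|^2/\|z\|^2$
and $\mathcal X=\{x,y\}^\bot$. We denote by $\PP_z$ and $\E_z$ the law and the
expectation under which $V=\R x\oplus V'$, where $V'$ is a uniformly
distributed subspace of $\mathcal X$ of dimension $d-1$. Under $\PP_z$ we have
$z(V)=z$. Finally, $\omega_N$ is the area of the unit sphere of $\R^N$.

\begin{lem}\label{l:rice}
In the smooth case, the following hold.
\begin{enumerate}
\item[(i)] If $\phi(V)\ge0$ is Borel and vanishes unless $z(V)\in\Sigma_\tau$, then
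\[
\E\phi=\frac{2^{N-1}}{\omega_N}\int_{\Sigma_\tau}h_{N,d}(p)\,\|z\|^{2-N}\,
\E_z\big[\phi\,|\det D|\big]\,d\nu(z).
\]
\item[(ii)] For every $t>0$,
$\displaystyle\int_{\Sigma_\tau}\|x+ty\|^{2-N}\det H_t\,d\nu\le K(t+t^{-1})^3\omega_N$.
\end{enumerate}
\end{lem}

\begin{proof}
(i): Fix $z\in\Sigma_\tau$. The map $\Psi\colon V\mapsto R_Vz$ takes values in
the sphere of radius $\|z\|$. It is a submersion along its fiber over $Tz$,
because $x\neq0$ and $y\ne0$. By \eqref{e:h}, its law has density
$h_{N,d}(p)/(\omega_N\|z\|^{N-1})$ at $Tz$, and the conditional law on that
fiber is $\PP_z$.

The same set is the fiber over $z$ of the map $\pi\colon V\mapsto z(V)$, with
values in $\Sigma$. Differentiating $R_Vz(V)=Tz(V)$ gives
$d\Psi=-2D\circ d\pi$ along the fiber. Moreover,
$(2D)^\top Tz=z-T'(z)^\top Tz=2\nabla\psi(z)$. Hence $2D$ maps the tangent
space of $\Sigma$ onto $(Tz)^\bot$, and the absolute determinant of this
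restriction is
\[
2^N|\det D|\,\frac{\|z\|}{2\|\nabla\psi(z)\|}.
\]
This number is the normal Jacobian of $\Psi$ divided by that of $\pi$. The
coarea formula, applied to both maps, yields (i).

(ii): The map $z\mapsto u=x+ty$ is a diffeomorphism of $\R^N$ with derivative
$H_t$. We claim that each ray from the origin meets the image of $\Sigma$ at
most once. Let $z,z'\in\Sigma$ satisfy $x'+ty'=\rho(x+ty)$ with $\rho>0$. Then
$x'-\rho x=-t(y'-\rho y)$, and therefore
\[
\rho\scal{x'-x}{y'-y}=\scal{x'-\rho x}{y'-\rho y}\le0 .
\]
Since $T$ is a strict contraction, $z'=z$. Viewing $\psi$ as a function of $u$
and computing the solid angle of the image of $\Sigma_\tau$, we obtain
\begin{equation}\label{e:solid}
\int_{\Sigma_\tau}\|u\|^{-N}\,|\scal{\nabla_u\psi}u|\,\det H_t\,d\nu\le\omega_N .
\end{equation}
Now set $w=H_t^{-1}u$ and $r=\Pi w-x=-t(\bP w-y)$. Since $\scal xy=0$,
\[
\scal{\nabla_u\psi}u=\scal{\Pi w}y+\scal x{\bP w}
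=\scal{\Pi w}{\bP w}+\|r\|^2/t\ge\|r\|^2/t .
\]
We have $z-w=(t^{-1}-1)r$. Thus \eqref{e:R2} with $a=b=1$ gives
$\tau\|z\|\le\|\Pi z-x\|\le(2+t^{-1})\|r\|$. As $\|u\|\le\max\{1,t\}\|z\|$,
assertion (ii) follows from \eqref{e:solid}.
\end{proof}

\begin{lem}\label{l:ball}
In the smooth case, let $z\in\Sigma_\tau$ and let $\mu\in\left]0,1\right[$
depend only on $\tau$. Suppose that $\Pi=J'(z)$ has at least $N-d+\mu N$
singular values not smaller than $\mu$, and that $\bP$ has at least $d+\mu N$
such singular values. Then, for every $\epsilon\in\left]0,\tau/8\right]$,
\[
\PP_z\big(\|D^{-1}\|>1/\epsilon\big)\le K^N\epsilon^{cN-3}.
\]
\end{lem}

\begin{proof}
Fix $w$ with $1/2\le\|w\|\le2$ and let $\mathcal E_w$ be the event
$\|Dw\|\le2\epsilon$. Set $a=P_{\mathcal X}w$ and $b=P_{\mathcal X}\Pi w$, so
that $a-b=P_{\mathcal X}\bP w$. Suppose that $\mathcal E_w$ is not empty. Since
$\Pi w=P_Vw-Dw$ and $\bP w=P_{V^\bot}w+Dw$, we get
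\begin{equation}\label{e:lossless}
\scal{\Pi w}{\bP w}\le4\epsilon .
\end{equation}
By \eqref{e:R2}, $2\epsilon\ge\tau\|w-a\|-\|a\|$, whence $\|a\|\ge\tau/8$.

On $\mathcal E_w$, the vector $q=P_{V'}a$ is within $2\epsilon$ of $b$. By
\eqref{e:h}, $q$ has density at most $K^N\|q\|^{-(N-d-2)}\|a-q\|^{-(d-2)}$ on a
sphere of dimension $N-3$ and radius $\|a\|/2$. A ball of radius $2\epsilon$
has uniform measure at most $(K\epsilon)^{N-3}$ on that sphere. Since one of
$\|b\|$ and $\|a-b\|$ is at least $\tau/16$, we deduce that
\begin{equation}\label{e:sb}
\PP_z(\mathcal E_w)\le K^N\epsilon^{N-3}
\big(\|P_{\mathcal X}\Pi w\|^{-(N-d)}+\|P_{\mathcal X}\bP w\|^{-d}\big)
\end{equation}
when $\|b\|\ge4\epsilon$ and $\|a-b\|\ge4\epsilon$. In the remaining cases
\eqref{e:sb} follows from the beta tail bounds
$\PP_z(\|q\|\le6\epsilon)\le K^N\epsilon^{d-1}$ and
$\PP_z(\|a-q\|\le6\epsilon)\le K^N\epsilon^{N-d-1}$.

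If $\|D^{-1}\|>1/\epsilon$, then $\mathcal E_w$ occurs for every $w$ in a ball
of radius $\epsilon$ centered at a unit vector. Let $w$ now be uniformly
distributed in the ball of radius $2$. By Fubini's theorem,
\begin{equation}\label{e:first}
\PP_z\big(\|D^{-1}\|>1/\epsilon\big)\le K^N\epsilon^{-3}\,
\E_w\Big[\big(\|P_{\mathcal X}\Pi w\|^{-(N-d)}+\|P_{\mathcal X}\bP w\|^{-d}\big)
\mathbf 1_{\{\scal{\Pi w}{\bP w}\le4\epsilon\}}\Big].
\end{equation}

If a matrix $Y$ has $m$ singular values not smaller than $c$, a comparison of
volumes gives $\PP_w(\|Yw\|\le s)\le K^Ns^m$ for all $s>0$. Hence
$\E_w\|Yw\|^{-j}\le K^N$ for $0\le j\le m-1$. Composing with $P_{\mathcal X}$
lowers $m$ by at most $2$. So the two negative powers in \eqref{e:first} have
$L^{1+\mu/2}$ norm at most $K^N$.

The symmetric part of $\Pi^\top\bP$ has its eigenvalues in $[0,1/4]$. By
\eqref{e:R1}, at least $2\tau N$ of them are not smaller than $\tau/2$. Taking
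for $Y$ its square root, we find that \eqref{e:lossless} has probability at
most $K^N\epsilon^{\tau N}$. H\"older's inequality bounds the expectation in
\eqref{e:first} by $K^N\epsilon^{\mu\tau N/3}$.
\end{proof}

The next estimate says that the linearized problem is well conditioned. It
bounds a moment and not only a probability, which will prevent the solution
from jumping when $V$ is rotated.

\begin{prop}\label{p:moment}
There exists $\kappa$, depending only on $\tau$, such that in the smooth case
the function
\[
f(V)=\|D^{-1}\|\,\mathbf 1_{\{z(V)\in\Sigma_\tau,\ \|D^{-1}\|>\kappa\}}
\]
satisfies $\E f\le Ke^{-cN}$.
\end{prop}

\begin{proof}
For $z\in\Sigma_\tau$ set
\[
t_*=\sqrt{\frac{pd}{(1-p)(N-d)}}\in[c,K],\qquad
\Lambda=\frac{N^N}{d^d(N-d)^{N-d}} .
\]
Let $t=t(z)$ be the largest number of the form $e^{j/N}$, $j\in\mathbb Z$, not
exceeding $t_*$. It takes at most $KN$ values. Since
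$\|x+t_*y\|^2=\|z\|^2pN/(N-d)$, we have the identity
\[
t_*^{-d}\,\|x+t_*y\|^N=\Lambda^{1/2}p^{(N-d)/2}(1-p)^{d/2}\|z\|^N .
\]
Replacing $t_*$ by $t$ changes the left side by a bounded factor. Stirling's
formula gives
\[
2^Nh_{N,d}(p)\le N^K\Lambda^{1/2}p^{-(N-d)/2}(1-p)^{-d/2}
\quad\text{and}\quad\Lambda\le N^K\binom{N-2}{d-1}.
\]
The exponential factors therefore match, and
\[
2^Nh_{N,d}(p)\|z\|^{2-N}\le N^K\binom{N-2}{d-1}t^d\|x+ty\|^{2-N}.
\]
We insert this in Lemma~\ref{l:rice}(i) and apply Lemma~\ref{l:rice}(ii) to
each value of $t$. This yields
\begin{equation}\label{e:Theta}
\E f\le N^K\sup_{z\in\Sigma_\tau}\Theta(z),\quad\text{where}\quad
\Theta(z)=\binom{N-2}{d-1}\frac{t^d}{\det H_t}\,\E_z\big[f\,|\det D|\big].
\end{equation}

Fix $z\in\Sigma_\tau$ and set $Y=t\bP H_t^{-1}$. We have
$(\id-Y)^\top Y=tH_t^{-\top}\Pi^\top\bP H_t^{-1}$. So \eqref{e:R1} provides
$\delta\in\left]0,1\right[$, depending only on $\tau$, such that
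\begin{equation}\label{e:delta}
\tr\big((\id-Y)^\top Y\big)\ge\delta N .
\end{equation}

\emph{Case 1: $|\tr Y-d|>\delta N/4$.} Set $\eta=1/N$ and
$G=R_VD=P_V\bP+P_{V^\bot}\Pi$. Since $G^{-1}$ is monotone, all the singular
values of $\id+\eta G^{-1}$ are at least $1$, and the largest is at least
$\eta\|G^{-1}\|$. Hence
\begin{equation}\label{e:adj}
\|D^{-1}\|\,|\det D|\le N\det(G+\eta\,\id).
\end{equation}
Complete $x/\|x\|$ and $y/\|y\|$ by a uniformly distributed orthonormal basis
of $\mathcal X$. For a subset $I$ of the resulting basis, let $P_I$ be the
projection onto its span. Expanding by rows, we get for $s>0$
\[
\det\big(H_s+\eta(1+s)\id\big)
=\sum_Is^{|I|}\det\big(P_I\bP+(\id-P_I)\Pi+\eta\,\id\big).
\]
Each term is nonnegative by \eqref{e:firm}. There are $\binom{N-2}{d-1}$ sets
of cardinality $d$ that contain $x/\|x\|$ but not $y/\|y\|$, and the span of
each has law $\PP_z$. For $s\in[t/2,2t]$ it follows that
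\[
\binom{N-2}{d-1}s^d\,\E_z\det(G+\eta\,\id)
\le\det\big(H_s+\eta(1+s)\id\big)\le K\det H_s .
\]
Take $s=(1+\theta)t$ with $|\theta|\le1/2$, so that $H_s=(\id+\theta Y)H_t$.
The eigenvalues $\zeta$ of $Y$ satisfy $|\zeta|\le1$, and
$\log|1+\theta\zeta|\le\theta\operatorname{Re}\zeta+\theta^2/2$. Also
$\log(1+\theta)\ge\theta-\theta^2$. Together with \eqref{e:adj}, this gives
\[
\Theta(z)\le KN(1+\theta)^{-d}\det(\id+\theta Y)
\le KN\exp\big(\theta(\tr Y-d)+2\theta^2N\big).
\]
With $\theta=\pm\delta/16$ of the appropriate sign,
$\Theta(z)\le KNe^{-\delta^2N/128}$.

\emph{Case 2: $|\tr Y-d|\le\delta N/4$.} Let $s_i\in[0,1]$ be the singular
values of $Y$. We have $\sum_is_i\ge\tr Y$ and, by \eqref{e:delta},
$\sum_is_i^2\le\tr Y-\delta N$. Thus
\[
\sum_i(2s_i-s_i^2)\ge\tr Y+\delta N .
\]
Each term is at most $1$, and the terms with $s_i<\delta/4$ contribute at most
$\delta N/2$. Hence at least $d+\delta N/4$ singular values of $Y$ are not
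smaller than $\delta/4$. The same argument applies to $\id-Y$, with $N-d$ in
place of $d$. Since $\bP=t^{-1}YH_t$ and $\Pi=(\id-Y)H_t$, the hypotheses of
Lemma~\ref{l:ball} hold. Moreover, $\|D\|\le1$ implies
$\|D^{-1}\|\,|\det D|\le1$. For $\kappa\ge8/\tau$ we conclude that
\[
\Theta(z)\le K^N\,\PP_z(\|D^{-1}\|>\kappa)\le K^N\kappa^{3-cN},
\]
where $K$ and $c$ do not depend on $\kappa$. This is at most $e^{-N}$ if
$\kappa$ is a large enough constant. The result follows from \eqref{e:Theta}.
\end{proof}

\begin{prop}\label{p:smooth}
Theorem~\ref{teo:main} holds in the smooth case.
\end{prop}

\begin{proof}
Let $\kappa$ and $f$ be given by Proposition~\ref{p:moment} for the parameter
$\tau/2$. Let $\Omega$ be a skew-symmetric matrix, independent of $V$, with
independent standard Gaussian entries above the diagonal. Set
$V_\theta=e^{\theta\Omega}V$. The flow $(V,\Omega)\mapsto(V_\theta,\Omega)$
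preserves the joint law. Define
\[
\mathcal O_V=\Big\{\Omega\ \Big|\ \|\Omega\|\le5\sqrt N\ \text{ and }
\int_0^\theta f(V_\sigma)\,d\sigma\le\theta\ \text{ for all }\theta>0\Big\}.
\]
By Proposition~\ref{p:pre}(i)\&(ii) and Markov's inequality, with probability
at least $1-Ke^{-cN}$ the subspace $V$ satisfies
\begin{equation}\label{e:goodV}
\PP_\Omega(\Omega\notin\mathcal O_V)\le e^{-cN}.
\end{equation}
Fix such a $V$ and suppose that $z^*=z(V)$ is $\tau$-regular. Set
$\rho=\|z^*\|$, $P=P_V$, and $P^\bot=\id-P$. Since $J$ and $\id-J$ are
nonexpansive, \eqref{e:R0}--\eqref{e:R2} imply that every point of $\Sigma$
within $\tau^2\rho/10$ of $z^*$ belongs to $\Sigma_{\tau/2}$.

\emph{Step 1: the solution moves slowly.} Let $\Omega\in\mathcal O_V$ and
$z_\theta=z(V_\theta)$. Differentiating $P_{V_\theta}z_\theta=Jz_\theta$ gives
\[
\|\dot z_\theta\|\le2\big(\kappa+f(V_\theta)\big)\|\Omega\|\,\|z_\theta\|
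\]
as long as $\|z_\theta-z^*\|\le\tau^2\rho/10$. Put $s=\sqrt N\theta\rho$.
Integrating up to the first exit from that ball, we obtain
\begin{equation}\label{e:slow}
\|z_\theta-z^*\|\le Ks\quad\text{whenever}\quad0\le s\le c\rho .
\end{equation}
We have $P_{V_\theta}-P=\theta(\Omega P-P\Omega)+O(s^2/\rho^2)$, where the
constants in $O(\cdot)$ depend only on $\tau$. Since $x_\theta\in V_\theta$ and
$y_\theta\in V_\theta^\bot$, it follows from \eqref{e:slow} that
\begin{equation}\label{e:tilt}
P^\bot x_\theta=\theta P^\bot\Omega x^*+O(s^2/\rho),\qquad
Py_\theta=\theta P\Omega y^*+O(s^2/\rho).
\end{equation}

\emph{Step 2: an error bound modulo $\R z^*$.} Let $z=z^*+\Delta$ with
$0<\|\Delta\|\le c\rho$, and set $e=\|Pz-Jz\|$. Then $0<e\le\|\Delta\|$ and
$e^2=\|P^\bot x\|^2+\|Py\|^2$. Set $\xi=P(x-x^*)$ and $\zeta=P^\bot(y-y^*)$, so
that $\|\Delta-\xi-\zeta\|=e$. Monotonicity gives
\[
0\le\scal{P(x-x_\theta)}{Py-Py_\theta}
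+\scal{P^\bot x-P^\bot x_\theta}{P^\bot(y-y_\theta)}.
\]
By \eqref{e:slow} and \eqref{e:tilt}, for every $\Omega\in\mathcal O_V$ and
$0\le s\le c\rho$,
\begin{equation}\label{e:ell}
\theta\,\ell(\Omega)\le K\big(e\|\Delta\|+es+s^2\big),\quad\text{where}\quad
\ell(\Omega)=\scal\xi{\Omega y^*}+\scal\zeta{\Omega x^*}.
\end{equation}
The variable $\ell(\Omega)$ is centered Gaussian. Its standard deviation
$\varsigma$ is the Frobenius norm of $\xi y^{*\top}-x^*\zeta^\top$. Write
$\xi=ax^*+\xi_0$ and $\zeta=by^*+\zeta_0$, with $\xi_0\perp x^*$ and
$\zeta_0\perp y^*$. By \eqref{e:R0},
\[
\varsigma^2=(a-b)^2\|x^*\|^2\|y^*\|^2+\|\xi_0\|^2\|y^*\|^2+\|x^*\|^2\|\zeta_0\|^2
\ge\tau^2\rho^2\|\xi+\zeta-bz^*\|^2 .
\]
Thus $\varsigma\ge\tau\rho(\dist(\Delta,\R z^*)-e)$.

For a small enough constant $c'$, a standard Gaussian variable exceeds
$c'\sqrt N$ with probability larger than the right side of \eqref{e:goodV}.
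Hence some $\Omega\in\mathcal O_V$ satisfies
$\ell(\Omega)\ge c'\sqrt N\varsigma$. We use this $\Omega$ in \eqref{e:ell},
with $s=\sqrt{e\|\Delta\|}$, and find
\begin{equation}\label{e:mod}
\dist(\Delta,\R z^*)\le K\sqrt{e\|\Delta\|}.
\end{equation}

\emph{Step 3: the radial direction.} Write $\Delta=\alpha z^*+\Delta_1$ with
$\Delta_1\perp z^*$, and set $G_\sigma=R_V(P-J'(z^*+\sigma\Delta))$ for
$\sigma\in[0,1]$. By \eqref{e:firm} and \eqref{e:R2},
$\scal{G_\sigma z^*}{z^*}\ge\|G_\sigma z^*\|^2\ge\tau^2\rho^2$. Since
$R_V(Pz-Jz)=\int_0^1G_\sigma\Delta\,d\sigma$, taking the scalar product with
$z^*$ gives $e\ge\tau^2|\alpha|\rho-\|\Delta_1\|$. In view of \eqref{e:mod},
$\|\Delta\|\le K\sqrt{e\|\Delta\|}$. So $e\ge c\|\Delta\|$ whenever
$\|\Delta\|\le r$, where $r$ is a constant multiple of $\rho$.

Finally, let $\|\Delta\|>r$, and set $v=\Delta/\|\Delta\|$ and $S=R_V(P-J)$.
Since $S$ is firmly nonexpansive and $Sz^*=0$,
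\[
\|Sz\|\ge\scal{Sz}v\ge\scal{S(z^*+rv)}v\ge\|S(z^*+rv)\|^2/r\ge c\rho .
\]
This proves \eqref{e:EB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:main}]
For $\epsilon\in\{1/j\mid j\ge2\}$, let $\varphi_\epsilon$ be a smooth even
probability density supported in the ball of radius $\epsilon^2$. Set
\[
T_\epsilon=(1-\epsilon)\,T*\varphi_\epsilon,\qquad
J_\epsilon=\tfrac12(\id+T_\epsilon)
=(1-\epsilon)\,J*\varphi_\epsilon+\tfrac\epsilon2\,\id .
\]
Each $J_\epsilon$ is a resolvent that falls under the smooth case. Let
$\mathcal E_\epsilon$ be the event that Proposition~\ref{p:smooth} provides for
$J_\epsilon$ with the parameter $\tau^2/4$. By Fatou's lemma, with probability
at least $1-Ke^{-cN}$ infinitely many of these events occur. Fix such a $V$ and
suppose that $z^*$ exists and is $\tau$-regular.

The fixed point $z_\epsilon$ of $R_VT_\epsilon$ is within $\epsilon$ of that of
$(1-\epsilon)R_VT$. By Proposition~\ref{p:pre}(iv), $z_\epsilon\to z^*$, and so
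$J_\epsilon z_\epsilon\to x^*$. For small $\epsilon$ and
$\|z-z^*\|\le\tau\|z^*\|/2$, the matrix $J_\epsilon'(z)$ is an average of
$\id/2$ and of matrices satisfying \eqref{e:R1} and \eqref{e:R2}.

The left side of \eqref{e:R1} is concave in $\Pi$ and equals $N/4$ at $\id/2$.
Thus $J'_\epsilon(z)$ satisfies \eqref{e:R1}. By \eqref{e:firm}, inequality
\eqref{e:R2} implies
\[
\scal{R_V(P_V-\Pi)w}w\ge\tau^2\|w\|^2\quad\text{for every }w\in\R x^*+\R y^* .
\]
This condition is affine in $\Pi$, it holds for $\id/2$, and it implies
\eqref{e:R2} with $\tau^2$ in place of $\tau$. Therefore $z_\epsilon$ is
$(\tau^2/4)$-regular for $J_\epsilon$ when $\epsilon$ is small. Along a
sequence $\epsilon\to0$ we then have, for every $z$,
\[
\|P_Vz-J_\epsilon z\|\ge c\min\{\|z-z_\epsilon\|,\|z_\epsilon\|\},
\]
and \eqref{e:EB} follows in the limit.
\end{proof}

\begin{cor}\label{cor:rate}
In the context of Problem~\ref{prob:main} and Algorithm~\ref{algo}, assume
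\eqref{e:dim}, fix $\gamma$ independently of $V$, and set $M=\gamma(A+B+C)$.
With probability at least $1-Ke^{-cN}$ the following holds. Suppose that the
primal-dual solution of minimal norm $z^*=x^*+y^*$ exists and is
$\tau$-regular, and set
\[
\overline y=y^*/\gamma-P_{V^\bot}(B+C)x^*,\qquad
\delta_k^2=\|x_k-x^*\|^2+\gamma^2\|y_k-\overline y\|^2 .
\]
Then $x^*$ is the only solution to \eqref{e:main} and, for every starting point
and every $k$,
\begin{equation}\label{e:rate}
\delta_k^2\le\Big(1-c\,\vartheta\min\{1,\|z^*\|^2/\delta_0^2\}\Big)^k\delta_0^2 .
\end{equation}
\end{cor}

\begin{proof}
The operator $M$ is maximally monotone, and we work on the event of
Theorem~\ref{teo:main}. Set $w_k=x_k+\gamma y_k$,
$\overline w=x^*+\gamma\overline y$, and $e_k=\|p_k-x_k\|$. Let $\mathcal A$ be
the partial inverse of $\gamma A$ with respect to $V$, let
$\mathcal B=\gamma P_VBP_V$, and let $\mathcal C=\gamma P_VCP_V$. As shown in
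\cite[Section~3]{BCRT}, $\overline w$ is a zero of
$\mathcal A+\mathcal B+\mathcal C$ and
\[
s_k:=P_Vp_k+\gamma y_{k+1}=J_{\mathcal A}(w_k-\mathcal Bw_k-\mathcal Cw_k),
\qquad w_{k+1}=s_k+\mathcal Bw_k-\mathcal Bs_k .
\]
Note that $\|w_k-s_k\|=e_k$. We repeat the descent estimate of \cite{BAD}.
Since $w_k-w_{k+1}-\mathcal Cw_k\in(\mathcal A+\mathcal B)s_k$ and $\mathcal C$
is $(\beta/\gamma)$-cocoercive,
\[
\delta_k^2-\delta_{k+1}^2-e_k^2+\|w_{k+1}-s_k\|^2
=2\scal{w_k-w_{k+1}}{s_k-\overline w}\ge-\frac\gamma{2\beta}e_k^2 .
\]
As $\|w_{k+1}-s_k\|\le\gamma Le_k$, we get
$\delta_{k+1}^2\le\delta_k^2-\vartheta e_k^2$.

The operator $F=\gamma(B+C)$ is $3$-Lipschitzian because $\vartheta>0$. The
point $z_k=w_k+Fp_k-P_VFx_k$ satisfies $Jz_k=p_k$ and
$\|P_Vz_k-Jz_k\|\le4e_k$. Moreover,
\[
w_k-\overline w=z_k-z^*-P_V(Fp_k-Fx_k)-P_{V^\bot}(Fp_k-Fx^*),
\]
so $\delta_k\le4\|z_k-z^*\|+3e_k$. Applying \eqref{e:EB} at $z_k$ yields
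$e_k\ge c\min\{\delta_k,\|z^*\|\}$. Since $\delta_k\le\delta_0$,
\eqref{e:rate} follows.
\end{proof}

\begin{rem}
\begin{enumerate}
\item Corollary~\ref{cor:rate} covers Spingarn's method and the unrelaxed
algorithms of \cite{BA1} and \cite{BA2}, which correspond to $B=0$ and to $C=0$.
\item If $J$ is differentiable at $z^*$, then \eqref{e:EB} implies
\eqref{e:R2} for $\Pi=J'(z^*)$, with $c$ in place of $\tau$. A condition on
this plane is therefore unavoidable. Proposition~\ref{p:LP} shows what can
happen when \eqref{e:R1} fails.
\item The dependence of $c$ on $\tau$ given by our proof is poor, and we have
not tried to improve it. The results also use the uniform distribution of $V$.
They do not apply as stated to the graph subspace in the experiments of
\cite{BCRT}.
\end{enumerate}
\end{rem}

\section{Applications}\label{sec:app}

We first show that strong monotonicity in a fixed proportion of the variables
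is enough, provided that these variables carry a fixed proportion of the
solution. Nothing is asked of $A$ in the other variables.

\begin{prop}\label{p:block}
In the setting of Corollary~\ref{cor:rate}, let $U$ be a fixed subspace with
$\dim U\ge\tau N$. Suppose that the range of $A$ is orthogonal to $U$ and that
$F=\gamma(B+C)$ satisfies
\[
(\forall(x,x')\in\H^2)\qquad\scal{Fx-Fx'}{x-x'}\ge\tau\|P_U(x-x')\|^2 .
\]
With probability at least $1-Ke^{-cN}$, \eqref{e:rate} holds whenever $z^*$
exists and $\min\{\|P_Ux^*\|,\|P_Uy^*\|\}\ge\tau\|z^*\|>0$.
\end{prop}

\begin{proof}
We check that $z^*$ is $c$-regular. Condition \eqref{e:R0} is clear. At every
point of differentiability of $J$, taking limits of difference quotients gives
\begin{equation}\label{e:blk}
(\forall w\in\H)\qquad\scal{\Pi w}{\bP w}\ge\tau\|P_U\Pi w\|^2
\quad\text{and}\quad\|P_U\bP w\|\le3\|\Pi w\|.
\end{equation}
For $w\in U$ we deduce that $\|w\|\le4\|\Pi w\|$ and
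$\|\Pi w\|^2\le\|w\|\,\|P_U\Pi w\|$. Hence
$\scal{\Pi w}{\bP w}\ge\tau\|w\|^2/256$ on $U$, which gives \eqref{e:R1}.

Now let $w=ax^*+by^*$ be a unit vector and set $r=\Pi w-ax^*=by^*-\bP w$. Then
$\scal{\Pi w}{\bP w}\le\|r\|\le1$. The first inequality in \eqref{e:blk} gives
$|a|\,\|z^*\|\le K\|r\|^{1/2}$, whence $\|\Pi w\|\le K\|r\|^{1/2}$. The second
then gives $|b|\,\|z^*\|\le K\|r\|^{1/2}$. Thus $\|r\|\ge c$, which is
\eqref{e:R2}.
\end{proof}

In the next problem there is no strong monotonicity in any direction.

\begin{pro}\label{prob:SDP}
Let $\H=\Sn$ be the space of symmetric $n\times n$ matrices with the Frobenius
norm, so that $N=n(n+1)/2$. Fix $X_0$ and $S_0$ in $\Sn$ with eigenvalues in
$[\tau,1/\tau]$, and draw $V$ uniformly with dimension satisfying
\eqref{e:dim}. The problem is to
\[
\text{minimize}\quad\scal{S_0}X\quad\text{subject to}\quad
X\succeq0\ \text{ and }\ X-X_0\in V .
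\]
\end{pro}

Equivalently, the constraints are $\scal{G_i}X=\scal{G_i}{X_0}$ for $N-d$
independent standard Gaussian elements $G_i$ of $\Sn$. The primal and dual
problems are strictly feasible. Hence there exist optimal pairs, that is, pairs
$(X,S)$ such that
\begin{equation}\label{e:KKT}
X\succeq0,\quad S\succeq0,\quad X-X_0\in V,\quad S-S_0\in V^\bot,\quad\scal XS=0 .
\end{equation}

\begin{teo}\label{teo:SDP}
In the context of Problem~\ref{prob:SDP}, run Algorithm~\ref{algo} with
$A=S_0+N_{\Sn_+}(X_0+\cdot)$, $B=C=0$, $\gamma=1$, and $x_0=y_0=0$. With
probability at least $1-Ke^{-cn}$, the optimal pair $(X,S)$ is unique and, for
every $k$,
\[
\|X_0+x_k-X\|^2+\|S_0-y_k-S\|^2\le(1-c)^k\big(\|X_0-X\|^2+\|S_0-S\|^2\big).
\]
\end{teo}

Each iteration costs one spectral decomposition and one projection onto $V$.

\begin{proof}
Here $Jz=P_{\Sn_+}(z+X_0-S_0)-X_0$. Primal-dual solutions correspond to optimal
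pairs through $x^*=X-X_0$ and $y^*=S_0-S$. Since $\delta_0=\|z^*\|$, it
suffices by Corollary~\ref{cor:rate} to show that, with the stated probability,
every primal-dual solution is $c$-regular. We denote the nuclear and operator
norms by $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

\emph{Upper bounds.} Expanding $\scal{X-X_0}{S-S_0}=0$ gives
$\scal X{S_0}+\scal{X_0}S=\scal{X_0}{S_0}$. Hence $\tr X+\tr S\le Kn$, and
$\|x^*\|_1+\|y^*\|_1\le Kn$. A standard Gaussian $g\in\Sn$ satisfies
$\E\|g\|_\infty\le K\sqrt n$. So, for a small constant $c$,
Proposition~\ref{p:pre}(iii) shows that both $V$ and $V^\bot$ miss the set
$\{Y\mid\|Y\|=1,\ \|Y\|_1\le c\sqrt n\}$ with probability at least
$1-Ke^{-cN}$. On this event,
\begin{equation}\label{e:up}
\|x^*\|+\|y^*\|+\|X\|+\|S\|\le K\sqrt n .
\end{equation}

\emph{Lower bounds.} We can write
$Y:=P_{V^\bot}X_0=qX_0+\sqrt{q(1-q)}\,\|X_0\|\,\omega$, where $q$ has the beta
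law with parameters $((N-d)/2,d/2)$ and $\omega$ is uniform on the unit sphere
of $X_0^\bot$. Represent $\omega$ as a normalized Gaussian vector and use
Proposition~\ref{p:pre}(ii). With probability at least $1-Ke^{-cn}$ we get
$q\ge\tau/2$ and $\|\omega\|_\infty\le K/\sqrt n$, hence $\|Y\|_\infty\le K$.
Since $\scal XY=\scal{X_0}Y=q\|X_0\|^2$, this bounds $\tr X$ from below.
Arguing likewise with $P_VS_0$, we obtain
\begin{equation}\label{e:low}
\tr X\ge cn,\quad\tr S\ge cn,\quad
-\scal{x^*}S=\scal{X_0}S\ge cn,\quad\scal{y^*}X=\scal{S_0}X\ge cn .
\end{equation}
Together with \eqref{e:up}, this proves \eqref{e:R0}.

\emph{The Jacobian.} Let $\|z-z^*\|\le c\|z^*\|$, and let $X'$ and $S'$ be the
positive and negative parts of $z+X_0-S_0$. They are within $\|z-z^*\|$ of $X$
and $S$. If the radius is a small enough multiple of $\|z^*\|$, then
\eqref{e:up} and \eqref{e:low} give
\[
\|X'\|+\|S'\|\le K\sqrt n\quad\text{and}\quad
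\min\big\{\tr X',\ \tr S',\ -\scal{x^*}{S'},\ \scal{y^*}{X'}\big\}\ge cn .
\]
By the Cauchy--Schwarz and Markov inequalities, each of $X'$ and $S'$ has at
least $cn$ eigenvalues in $[c,K]$.

For almost every $z$ the matrix $X'-S'$ is nonsingular. By the
Daleckii--Krein formula \cite[Theorem~V.3.3]{Bhatia}, $\Pi=J'(z)$ is then
self-adjoint, $\Pi X'=X'$, and $\Pi S'=0$. Furthermore, $\Pi$ has the
eigenvalue $\xi_i/(\xi_i+\sigma_j)$ for each pair of positive eigenvalues
$\xi_i$ of $X'$ and $\sigma_j$ of $S'$. At least $cn^2$ of these numbers lie in
$[c,1-c]$, which proves \eqref{e:R1}.

Finally, $r=\Pi(ax^*+by^*)-ax^*$ satisfies $\scal r{S'}=-a\scal{x^*}{S'}$ and
$\scal r{X'}=b\scal{y^*}{X'}$. Hence
$\|r\|\ge c\sqrt n(|a|+|b|)\ge c\|ax^*+by^*\|$, which is \eqref{e:R2}.
\end{proof}

For linear programs $\Pi$ is an orthogonal projection, so the left side of
\eqref{e:R1} vanishes. The conclusion of Theorem~\ref{teo:main} then fails too.

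\begin{prop}\label{p:LP}
Fix $u_0$ and $s_0$ in $\left]0,+\infty\right[^N$, set
$M=s_0+N_{\R_+^N}(u_0+\cdot)$, and draw $V$ uniformly with dimension satisfying
\eqref{e:dim}. With probability at least $1-Ke^{-cN}$, every primal-dual
solution $z^*$ satisfies
\[
\liminf_{z\to z^*}\frac{\|P_Vz-Jz\|}{\|z-z^*\|}\le\frac K{\sqrt N}.
\]
\end{prop}

\begin{proof}
Set $m=N-d$. Almost surely, $u_0+V$ meets no coordinate subspace of dimension
less than $m$, and $s_0+V^\bot$ meets none of dimension less than $d$. The
complementary vectors $u_0+x^*$ and $s_0-y^*$ thus have supports of sizes
exactly $m$ and $d$. So $J$ is affine near $z^*$, and its linear part is the
projection onto a coordinate subspace $U$ of dimension $m$. Along a unit vector
$w\in U$, the quotient in the statement equals $\dist(w,V)$ near $z^*$.

Write $V=\ker G$, where $G$ is an $m\times N$ standard Gaussian matrix. By
Proposition~\ref{p:pre}(ii), with probability at least $1-Ke^{-cN}$ we have
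$\dist(w,V)\le K\|Gw\|/\sqrt N$ for all $w$. If $G_0$ is a fixed $m\times m$
submatrix of $G$, then $W=G_0^\top G_0$ has a density proportional to
$(\det W)^{-1/2}e^{-\tr W/2}$. The substitution $W\mapsto W+t\,\id$ gives
$\PP(W\succeq t\,\id)\le e^{-mt/2}$. Take $t=4/\tau$ and sum over the at most
$2^N$ submatrices. With probability at least $1-e^{-N}$, every coordinate
subspace of dimension $m$ contains a unit vector $w$ with $\|Gw\|^2\le4/\tau$.
This completes the proof.
\end{proof}

\end{document}
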